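# Noise Conditions for Arbitrary Root-Finding Algorithms in $\mathbb R^d$, and When the Robbins–Monro Algorithm Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kushner–Clark condition describes exactly the noise under which the Robbins–Monro algorithm with given step sizes converges. We ask which classes of noise sequences can be overcome by any algorithm at all. The noise is deterministic, and may be perturbed by any sequence tending to zero.

For an arbitrary class in $\mathbb R^d$, suppose that some algorithm, possibly randomized, finds the zero of every function $x-\theta$. We show that a deterministic batched Robbins–Monro algorithm then succeeds for every function with at most linear growth and a uniformly attracting zero. For Borel classes, and more generally analytic ones, we identify the only obstruction.

We then study convex analytic classes of bounded sequences. On a separable Hilbert space, if each member satisfies the Kushner–Clark condition with step sizes of its own, then a single rule that chooses each step from the past noise serves all members. In $\mathbb R^d$, for uniformly continuous functions of the above kind, the ordinary Robbins–Monro algorithm with steps chosen from past observations overcomes every such class that any algorithm can, unless some member eventually stays in a closed half-space that misses the origin. Examples show that convexity, boundedness and adaptivity of the steps cannot be dropped.

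**Keywords:** stochastic approximation, Kushner–Clark condition, noise classes, adaptive step sizes, necessary and sufficient conditions

**AMS Classification:** Primary 62L20; Secondary 62L12, 03E15

## 1 Introduction

The noise that the algorithm of Robbins and Monro [14] can withstand is well understood once its step sizes are fixed. Kushner and Clark [11] gave a sufficient condition on the individual noise sequence. Clark [3], and Kulkarni and Horn [9], found conditions that are also necessary. Wang, Chong and Kulkarni [18] then showed that four conditions from the literature coincide and characterize convergence. Later pathwise results treat averaging [19], prescribed rates [2], and linear recursions with noisy coefficients [8].

Each of these converses concerns a recursion chosen in advance. They leave open whether the Kushner–Clark condition is a limitation of that recursion or of the root-finding problem. A different algorithm may adapt its steps [7], transform the observations nonlinearly [13], randomize, or abandon the Robbins–Monro form (see [20] for a recent account). To decide how far a noise assumption can be weakened, one needs a converse that covers all such algorithms.

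Any single noise sequence is overcome by an algorithm that subtracts it, so the question must be asked of a *class* of sequences. The algorithm may depend on the class, but not on the member that occurs. We prove three results.

* For an arbitrary class in $\mathbb R^d$, root finding is possible exactly when a constant observed in the noise can be estimated. The functions may be discontinuous, but must have at most linear growth and a uniformly attracting zero. A batched Robbins–Monro algorithm then succeeds. For analytic classes, the only obstruction is a property that we call persistent ambiguity (Theorem 1).
* Consider a convex analytic class of bounded sequences in a separable Hilbert space. If each member satisfies the Kushner–Clark condition with some step sizes, chosen with knowledge of the whole sequence, then one causal rule supplies such step sizes for all members (Theorem 2).
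* For a class of this kind in $\mathbb R^d$, and for uniformly continuous functions as above, batching is unnecessary. The ordinary recursion, with positive scalar steps chosen from past observations, succeeds whenever any algorithm does. The sole exception is a class containing noise that eventually points to one side, which no positive weights can average out (Theorem 3).

These are existence results, and they give no rates.

The closest ideas known to us come from other subjects. Topological criteria for consistent tests were given by Dembo and Peres [4] and by Kulkarni and Zeitouni [10], and our Proposition 1 is of that type. Linear methods are known to be optimal or nearly so in many estimation problems over convex classes [5], although here fixed weights turn out to be insufficient. Related distinctions between linear and nonlinear limits occur in the theory of ideals [12]. Our proofs adapt an interval argument of Talagrand [17], a covering argument of Solecki [16], hedging as used in game-theoretic probability [15], and Blackwell's approachability strategy [1].

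Let $\mathcal H$ be a real separable Hilbert space and $f:\mathcal H\to\mathcal H$ an unknown function. At time $n$ an algorithm selects $x_n$ and observes

$$y_n=f(x_n)-e_n. \tag{1}$$

The Robbins–Monro algorithm is

$$x_{n+1}=x_n-a_ny_n, \tag{2}$$

with step sizes satisfying

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{3}$$

A *noise class* is a nonempty set $\mathcal E\subset\mathcal H^{\mathbb N}$. As in [18], we allow an additional error that tends to zero. Thus the noise in (1) ranges over

$$\mathcal E^+=\{e+\gamma:\ e\in\mathcal E,\ \gamma_n\to0\}.$$

When we speak of a class of bounded sequences, the bound may depend on the sequence.

Sequence spaces carry the product topology, and a vector is identified with the corresponding constant sequence. A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic. Analytic sets have the Baire property, and are preserved by Borel maps, finite products and intersections with Borel sets [6]. In particular, $\mathcal E^+$ is analytic whenever $\mathcal E$ is.

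## 2 Conditions on the Noise Class

We introduce four conditions. The first two concern the information in the observations. The last two concern averaging with positive weights. In Sections 2.1 and 2.2 we take $\mathcal H=\mathbb R^d$.

### 2.1 The location condition

**Definition 1** The class $\mathcal E$ satisfies the *location condition* if there are Borel maps $T_n:\mathcal H^n\to\mathcal H$ such that

$$T_n(c-e_1,\dots,c-e_n)\to c\qquad\text{for all }c\in\mathcal H,\ e\in\mathcal E^+.$$

These estimators are designed for one constant that is observed forever. Root finding requires accurate values of $f$ at infinitely many points, each visited for a finite time. We cannot simply restart the estimators, since the class need not be shift invariant and no rate is known. Instead, we run them on many hypothetical histories and wait until the answers agree.

Let $G_n=2^{-n}\mathbb Z^d\cap[-n,n]^d$. These finite sets increase with $n$. A *calibration started at time $t$* proceeds as follows. For each $g\in G_1\times\dots\times G_t$, put $g_n=g_t$ for $n>t$, and compute

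$$C_n(g)=g_t+T_n(y_1-g_1,\dots,y_n-g_n),\qquad n\ge t.$$

Stop at the first $n$ at which all the vectors $C_n(g)$ are within $1/t$ of one another, and output $C_n(0)$.

**Lemma 1** *Suppose that the location condition holds, and let $y_n=s_n-e_n$ with $e\in\mathcal E^+$.*

*(i) If $s_n$ converges, then every calibration stops.*

*(ii) Suppose that $s_n=o(n)$, and that calibrations occupy disjoint finite intervals $J_j=[t_j,n_j]$, where $t_1<t_2<\cdots$. If $\max_{n\in J_j}\|s_n-s_{t_j}\|\to0$, then their outputs $c_j$ satisfy $c_j-s_{t_j}\to0$.*

**Proof:** (i) Let $s_n\to c$. For each $g$, the sequence $y-g$ differs from $(c-g_t)-e$ by a sequence tending to zero. Hence $C_n(g)\to c$. There are only finitely many $g$.

(ii) For $n\in J_j$, let $g_n^*$ be a point of $G_{t_j}$ nearest to $s_{t_j}$. For all other $n$, let $g_n^*$ be a point of $G_n$ nearest to $s_n$. Then $g_n^*\in G_n$ and $s_n-g_n^*\to0$. Therefore

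$$T_n(y_1-g_1^*,\dots,y_n-g_n^*)\to0.$$

The $j$th calibration includes the hypothesis $(g_1^*,\dots,g_{t_j}^*)$, whose extension agrees with $g^*$ up to time $n_j$. At that time its estimate is $g_{t_j}^*+o(1)=s_{t_j}+o(1)$. The output differs from this estimate by at most $1/t_j$. ∎

### 2.2 Persistent ambiguity

We next express the location condition without reference to estimators. Call $z=c-e$, with $c\in\mathcal H$ and $e\in\mathcal E^+$, a *record of level $c$*. Let $\mathcal R$ be the set of all records.

**Definition 2** The class $\mathcal E$ is *persistently ambiguous* if there are $\epsilon>0$ and a nonempty compact set $K\subset\mathcal R$ such that every nonempty relatively open subset of $K$ contains two records, possibly equal, with levels more than $\epsilon$ apart.

The simplest instance is a single record with two levels. The definition also covers classes in which the whole record determines the level but its initial segments keep misleading the observer.

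We use a theorem of Kechris, Louveau and Woodin [6, Theorem 21.22]. Let $A$ and $A'$ be disjoint subsets of a Polish space, with $A$ analytic. If no $F_\sigma$ set contains $A$ and misses $A'$, then there is a Cantor set $C\subset A\cup A'$ in which $C\cap A'$ is countable and dense.

**Proposition 1** *An analytic class in $\mathbb R^d$ satisfies the location condition if and only if it is not persistently ambiguous.*

**Proof:** Assume the location condition. Each record $z$ then has a unique level $c(z)$. Let $\psi(c)=c/(1+\|c\|)$, and let $\zeta_i$ be independent and uniform on the balls of radius $1/i$ about zero. The functions

$$z\mapsto \mathbb E\,\psi\bigl(T_n(z_1+\zeta_1,\dots,z_n+\zeta_n)\bigr)$$

are continuous, being convolutions of bounded functions with integrable densities. By dominated convergence they tend to $\psi(c(z))$ on $\mathcal R$. By Baire's theorem, the restriction of this limit to any nonempty compact $K\subset\mathcal R$ has a point of continuity. The same holds for $c(\cdot)$, because $\psi$ is a homeomorphism onto its image. This excludes persistent ambiguity.

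Conversely, suppose that $\mathcal E$ is not persistently ambiguous. Taking $K$ to be a singleton shows that the level $c(z)$ is unique. For an open ball $U\subset\mathcal H$, the set $A=U-\mathcal E^+$ of records with level in $U$ is analytic.

We claim that some $F_\sigma$ set contains $A$ and misses $\mathcal R\setminus A$. Otherwise there is a Cantor set $C\subset\mathcal R$ in which $C\setminus A$ is countable and dense. By the category theorem, one of the sets

$$\{z\in C:\operatorname{dist}(c(z),\mathcal H\setminus U)>1/k\}$$

is dense in a nonempty clopen set $K\subset C$. Then $K$ witnesses persistent ambiguity with $\epsilon=1/k$, which proves the claim.

For each $k$ we can therefore cover $\mathcal R$ by closed sets $F_{k,i}$, $i\in\mathbb N$, and choose vectors $c_{k,i}$ with $\|c(z)-c_{k,i}\|\le2^{-k}$ on $F_{k,i}\cap\mathcal R$. Given $z_1,\dots,z_n$, take the least $i\le n$ for which this segment lies in the closure of the projection of $F_{k,i}$ on $\mathcal H^n$. Put $T_{k,n}=c_{k,i}$, or $T_{k,n}=0$ if there is no such $i$. For $z\in\mathcal R$, the chosen index is eventually the least $i$ with $z\in F_{k,i}$. Hence $\|T_{k,n}-c(z)\|\le2^{-k}$ for large $n$.

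Finally, let $T_n=T_{k,n}$, where $k\le n$ is the largest index such that

$$\|T_{k,n}-T_{l,n}\|\le2^{1-l}\qquad\text{for all }l\le k.$$

Each fixed index eventually has this property. Thus $\limsup_n\|T_n-c(z)\|\le3\cdot2^{-l}$ for every $l$. ∎

### 2.3 One-sided noise

We return to a separable Hilbert space $\mathcal H$, and fix $r\ge0$.

**Definition 3** A sequence $e$ is *one-sided above height $r$* if $\liminf_n\langle e_n,v\rangle>r$ for some unit vector $v$. When $r=0$ we simply call it *one-sided*.

Excluding such sequences restricts only their behavior at infinity. For convex analytic classes, it nevertheless has consequences on finite intervals that can be fixed in advance. The next lemma adapts Talagrand's argument for filters [17].

**Lemma 2** *Let $\mathcal Z\subset[-B,B]^{\mathbb N}$ be convex and analytic, with $\liminf_n z_n\le r$ for all $z\in\mathcal Z$. For each $h>0$ there is a partition of $\mathbb N$ into consecutive finite intervals $I_k$ such that every $z\in\mathcal Z$ satisfies*

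$$\min_{n\in I_k}z_n<r+h\qquad\text{for all large }k.$$

**Proof:** Choose $\ell\ge2$ with $((\ell-1)(r+h)-B)/\ell>r$. For $1\le i\le\ell$, let $A_i$ consist of those $\chi\in\{1,\dots,\ell\}^{\mathbb N}$ for which some $z\in\mathcal Z$ satisfies $z_n\ge r+h$ at all large $n$ with $\chi_n\ne i$.

Each $A_i$ is analytic and is invariant under changes of finitely many coordinates. By the topological zero–one law [6, Theorem 8.47], it is meager or comeager. Permuting the symbols shows that the same alternative holds for every $i$.

If the sets were comeager, they would have a common point $\chi$. The average of the $\ell$ corresponding sequences would belong to $\mathcal Z$. At each large $n$, all but at most one of these sequences would be at least $r+h$, so their average would have lower limit greater than $r$. Hence $A_1$ is meager.

Cover $A_1$ by increasing closed nowhere dense sets $N_k$. Choose consecutive intervals $I_k$, and a word on each, so that no sequence carrying that word on $I_k$ belongs to $N_k$. To do this, consider in turn the finitely many prefixes preceding $I_k$, and extend the word each time until the resulting cylinder misses $N_k$.

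Suppose that $z\in\mathcal Z$ is at least $r+h$ throughout infinitely many $I_k$. Let $\chi$ carry the chosen words on these intervals and equal $1$ elsewhere. Then $\chi\in A_1$, but $\chi$ lies in no $N_k$. This is a contradiction. ∎

We now describe a finite game. Let $\Lambda=\{-L,\dots,L\}$, where $L\ge1$, and put $m=2L$. Let $I$ be a finite interval and $F\subset\Lambda^I$. Define $V$ on words by backward induction. On words of length $|I|$, it is the indicator of $F$. On shorter words,

$$V(\sigma)=\max_\pi\sum_{q\in\Lambda}\pi(q)V(\sigma q), \tag{4}$$

where $\pi$ ranges over the probability laws on $\Lambda$ with nonnegative mean. Write $p(F)$ for the value of $V$ at the empty word.

**Lemma 3** *(i) If $p(F_i)>1-1/m$ for $i=1,\dots,m$, then there are words $q^i\in F_i$ such that $m^{-1}\sum_iq_n^i\ge-1$ for every $n\in I$.*

*(ii) If $p(F)\le1-1/m$, then there are weights $w_n\in[0,1]$, $n\in I$, each depending only on the preceding letters, whose sum $M$ is always at most $2$, and for which*

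$$M\ge\frac1{mL},\qquad\sum_{n\in I}w_nq_n\le M\qquad\text{whenever }q\in F.$$

**Proof:** (i) Any finite collection of laws on $\Lambda$ has a coupling whose sum takes values in an interval of length $2L$. This follows by the standard antithetic construction. Suppose that a partial sum has this property. Couple it with the next variable so that one is a nondecreasing, and the other a nonincreasing, function of the same uniform variable. Keep the conditional law of the earlier variables given their sum. The increments of the two functions have opposite signs, so the new sum again has range at most $2L$.

Now generate $m$ words simultaneously, one letter at a time. For the $i$th word use a maximizing law in (4) for $F_i$, and couple the $m$ letters as above. Their sum has nonnegative mean and range at most $2L$, so it is at least $-m$. The $i$th word belongs to $F_i$ with probability $p(F_i)$. By the union bound, all $m$ words belong to their sets with positive probability.

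(ii) Linear programming duality in (4) gives $w(\sigma)\ge0$ such that

$$V(\sigma q)\le V(\sigma)-w(\sigma)q\qquad\text{for all }q\in\Lambda. \tag{5}$$

Taking $q=1$ shows that $w(\sigma)\le1$. Use these weights until their sum is at least $1$, and use zero weights thereafter. Then $M\le2$.

If $M\ge1$, summing (5) up to the stopping time gives $\sum w_nq_n\le1\le M$. If $M<1$ and $q\in F$, summing over all of $I$ gives $\sum w_nq_n\le p(F)-1\le-1/m$. Since $q_n\ge-L$, this also gives $M\ge1/(mL)$. ∎

A *bet* consists of a unit vector $v$, numbers $h,\kappa>0$, and a scheme that can be placed at any time $t$. The scheme ends at a finite time determined by $t$. Until then it assigns weights $w_n\in[0,1]$, which are Borel functions of $e_t,\dots,e_{n-1}$ and have total $M\le2$. The bet *succeeds* if

$$M\ge\kappa\qquad\text{and}\qquad\sum_nw_n\langle e_n,v\rangle\le(r+h)M.$$

It is *safe* for $e$ if it succeeds on $e$ at whatever time it is placed.

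**Proposition 2** *Let $\mathcal E$ be a convex analytic class of bounded sequences, none of which is one-sided above height $r$. There is a sequence of bets, with parameters $(v_i,h_i,\kappa_i)$, that has the following property. For each $e\in\mathcal E$, unit vector $v$ and $\delta>0$, some bet with $h_i+\|v_i-v\|<\delta$ is safe for $e$.*

**Proof:** Fix a unit vector $v$, a number $h>0$, and an integer $B$ for which

$$\mathcal Z=\{(\langle e_n,v\rangle)_n:\ e\in\mathcal E,\ \sup_n\|e_n\|\le B\}$$

is nonempty. Take the intervals $I_k$ from Lemma 2. Encode $z\in\mathcal Z$ by $q_n=\lfloor(z_n-r)/h\rfloor-2$, so that

$$r+h(q_n+2)\le z_n<r+h(q_n+3). \tag{6}$$

For a suitable $L$, the codes form an analytic set $Q\subset\Lambda^{\mathbb N}$. Call $F\subset\Lambda^{\mathbb N}$ *small* if its projections satisfy $p(F|_{I_k})\le1-1/m$ for infinitely many $k$. We claim that countably many small sets cover $Q$.

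Let $\varphi:\mathbb N^{\mathbb N}\to Q$ be continuous and onto. Let $O$ be the union of the basic open sets whose images have such a cover. Then $\varphi(O)$ has such a cover too. Suppose that the closed set $C=\mathbb N^{\mathbb N}\setminus O$ is nonempty. No nonempty relatively open subset of $C$ has a small image, since otherwise one of its points would have a basic neighborhood contained in $O$.

Take any nonempty relatively clopen sets $U_1,\dots,U_m\subset C$. For all large $k$,

$$p(\varphi(U_i)|_{I_k})>1-1/m,\qquad i=1,\dots,m.$$

Fix such a $k$. Lemma 3(i) gives one point in each $U_i$ such that the average of their images is at least $-1$ throughout $I_k$. By continuity, this remains true on clopen neighborhoods $U_i'\subset U_i$ of these points, which we may take to have arbitrarily small diameter.

Repeat this step with $k$ increasing and the diameters tending to zero. Completeness of $C$ yields $m$ codes whose average is at least $-1$ throughout infinitely many $I_k$. By (6), the average of corresponding members of $\mathcal Z$ is at least $r+h$ on these intervals. That average belongs to $\mathcal Z$, contrary to Lemma 2. This proves the claim.

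For each small set $F$ in the cover, define a bet as follows. When placed at time $t$, it gives zero weights until the first interval $I_k\subset[t,\infty)$ with $p(F|_{I_k})\le1-1/m$. On that interval it uses the weights of Lemma 3(ii), truncating codes to $\Lambda$ if necessary, and then it ends. By (6), this bet, with parameters $(v,4h,1/(mL))$, is safe for every sequence whose code lies in $F$.

It remains to collect these bets as $v$ ranges over a countable dense set of unit vectors, $h$ over the positive rationals, and $B$ over the positive integers. ∎

### 2.4 The Kushner–Clark condition under a causal rule

Following [18], a sequence $e$ satisfies KC($r$) with step sizes $\{a_n\}$ obeying (3) if, for every $T>0$,

$$\limsup_{n\to\infty}\ \sup\Bigl\{\Bigl\|\sum_{i=n}^pa_ie_i\Bigr\|:\ \sum_{i=n}^pa_i\le T\Bigr\}\le rT.$$

Cutting $\mathbb N$ into maximal intervals of total step size at most $1$ shows that KC($r$) implies

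$$\limsup_{n\to\infty}\frac{\|\sum_{i\le n}a_ie_i\|}{\sum_{i\le n}a_i}\le r. \tag{7}$$

**Definition 4** The class $\mathcal E$ satisfies the *causal KC($r$) condition* if there are Borel functions $a_n(e_1,\dots,e_{n-1})$ such that (3) and KC($r$) hold along every $e\in\mathcal E$.

A bet controls only one direction, and we do not know which bets are safe. We deal with both difficulties by betting against the accumulated noise, as in [1], and discarding bets that fail.

A *window of order $j$* starts at a given time. It keeps track of its total weight $\mu=\sum w_n$ and of $S=\sum w_ne_n$, both initially zero. The current *score* of bet $i$ is

$$h_i+\bigl\|S-\|S\|v_i\bigr\|.$$

The window selects a bet $i$, runs it with its weights multiplied by $2^{-i}/j$, and updates $\mu$ and $S$. If the unscaled bet fails, it is discarded for the rest of the window. This is repeated until $\mu\ge1$. We use two selection rules.

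**(a)** Select the remaining bet of least index whose score is below $1/j$. There always is one, because Proposition 2 supplies infinitely many bets with such a score.

**(b)** Among the remaining bets with $i\le j$, select one of least score, breaking ties by index. If none remains, give weight $1$ to the next time and end the window.

Each scaled bet has total weight at most $1/j$, and the failed bets together have weight at most $2/j$. A completed window has $1\le\mu\le2$.

**Lemma 4** *Let $\mathcal E$ be as in Proposition 2. Use rule (a), or use rule (b) with $\mathcal H=\mathbb R^d$. For each $e\in\mathcal E$, every window ends, and its final values satisfy*

$$\|S\|\le r\mu+o(1)\qquad\text{as }j\to\infty,$$

*uniformly in the starting time. Under rule (b), windows end on every input sequence.*

**Proof:** Under (b) there are at most $j$ failures, and each success adds at least $\min_{i\le j}2^{-i}\kappa_i/j$ to $\mu$. Hence the window ends on every input.

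Now let $e\in\mathcal E$, with $\|e_n\|\le B$. If a window under (a) did not end, its weights would be summable and $S$ would converge. Some safe bet has score below $1/j$ at the limit. The selected indices would therefore be bounded, and the preceding argument gives a contradiction.

Let $\delta_j$ be the supremum of the scores selected on input $e$ in windows of order $j$, over all starting times. Under (a), $\delta_j\le1/j$. Under (b), fix $\delta>0$. By compactness, there are finitely many safe bets such that, at each point of the ball $\|S\|\le B$, one of them has score below $\delta$. For large $j$ these bets are always available. Thus $\delta_j\to0$ in both cases, and for large $j$ the last clause of (b) is not used.

Consider one bet, with scaled weight $\nu$ and increment $\Delta$ of $S$. Before the bet $\|S\|\le B$, and we have $\|\Delta\|\le B\nu$. A successful bet satisfies

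$$\langle S,\Delta\rangle=\|S\|\langle v_i,\Delta\rangle+\langle S-\|S\|v_i,\Delta\rangle\le r\|S\|\nu+B\delta_j\nu.$$

A failed bet satisfies $\langle S,\Delta\rangle\le B^2\nu$. Also, for $S\ne0$,

$$\|S+\Delta\|\le\|S\|+\frac{2\langle S,\Delta\rangle+\|\Delta\|^2}{2\|S\|}.$$

Fix $\rho>0$, and sum this inequality over the bets after the last one that begins with $\|S\|\le\rho$. At the end of the window,

$$\|S\|\le r\mu+\rho+\frac Bj+\frac{2B\delta_j+3B^2/j}{\rho}.$$

Let $j\to\infty$ and then $\rho\to0$. ∎

## 3 Equivalence and Convergence Theorems

Let $\mathcal F$ be the set of functions $f:\mathbb R^d\to\mathbb R^d$ with the following properties.

**(A1)** There is a constant $C$ such that $\|f(x)\|\le C(1+\|x\|)$ for all $x$.

**(A2)** There is a point $x^*$ such that, for each $\delta>0$, some $h_\delta>0$ satisfies

$$\langle f(x),x-x^*\rangle\ge h_\delta\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\ge\delta.$$

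This family contains the functions on $\mathbb R^d$ considered in [18]. Let $\mathcal F_u$ consist of its uniformly continuous members, and $\mathcal F_0$ of the functions $x-\theta$, $\theta\in\mathbb R^d$. Then $\mathcal F_0\subset\mathcal F_u\subset\mathcal F$.

A *procedure* selects $x_n$ and an estimate $\theta_n$ as Borel functions of $y_1,\dots,y_{n-1}$ and a random seed, uniform on $[0,1]$. It *tolerates* $\mathcal E$ on a family of functions if $\theta_n\to x^*$ in probability for every $f$ in the family and every $e\in\mathcal E^+$. Its memory and its choice of observation points are unrestricted.

A *step size rule* is the recursion (2) with positive Borel functions $a_n(x_1,y_1,\dots,y_{n-1})$. Each step is thus fixed before the observation it multiplies. The rule *tolerates* $\mathcal E$ on a family if (3) holds and $x_n\to x^*$ for every $x_1$, every $f$ in the family and every $e\in\mathcal E^+$.

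We need the following standard convergence argument.

**Lemma 5** *Let $f\in\mathcal F$ and $u_{j+1}=u_j-\eta_j(f(u_j)+\xi_j)$. Suppose that $\xi_j\to0$, $\eta_j>0$, $\sum\eta_j=\infty$, and $\eta_j(1+\|f(u_j)\|)\to0$. Then $u_j\to x^*$.*

**Proof:** Fix $\delta>0$ and put $D_j=\|u_j-x^*\|$. When $D_j\ge\delta$, (A1) gives $1+\|f(u_j)\|\le C_\delta D_j$. For all large $j$ with $D_j\ge\delta$, it follows that

$$D_{j+1}^2\le D_j^2-2\eta_j(h_\delta-\|\xi_j\|)D_j+\eta_j^2(1+\|f(u_j)\|)^2\le D_j^2-\eta_jh_\delta\delta.$$

Hence $D_j<\delta$ infinitely often. Since $u_{j+1}-u_j\to0$, the same inequality gives $\limsup D_j\le\delta$. ∎

Our first theorem compares all procedures.

**Theorem 1** *Let $\mathcal E$ be any noise class in $\mathbb R^d$. The following are equivalent:*

1. *Some procedure tolerates $\mathcal E$ on $\mathcal F$.*
2. *Some procedure tolerates $\mathcal E$ on $\mathcal F_0$.*
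3. *$\mathcal E$ satisfies the location condition.*

*If $\mathcal E$ is analytic, they are also equivalent to:*

4. *$\mathcal E$ is not persistently ambiguous.*

*When these conditions hold, the procedure in 1 can be taken to be deterministic. It observes at a point $u_j$ for the duration of one calibration, obtains the output $c_j$, and moves to*

$$u_{j+1}=u_j-\frac{c_j}{j(1+\|c_j\|)}. \tag{8}$$

**Proof:** The implication $(1\Rightarrow2)$ is immediate, and $(3\Leftrightarrow4)$ is Proposition 1.

$(\mathbf{2\Rightarrow3})$: Given a record $z=c-e$, run the procedure with $y_n=x_n+z_n$. This is (1) for $f(x)=x+c$, so $-\theta_n\to c$ in probability. Let $T_n$ be the coordinatewise lower median of $-\theta_{n+1}$ with respect to the seed. It is a Borel function of $z_1,\dots,z_n$, and it converges to $c$.

$(\mathbf{3\Rightarrow1})$: Use (8), with the current point as the estimate, and put $s_n=f(x_n)$. If a calibration did not stop, $s_n$ would be eventually constant, contrary to Lemma 1(i).

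By (8), $\|u_j\|=O(\log j)$, and so $s_n=o(n)$. Lemma 1(ii) gives $c_j-f(u_j)\to0$. In particular, $\|c_j\|=O(\log j)$. Lemma 5 now applies with $\eta_j=1/(j(1+\|c_j\|))$. ∎

The second theorem shows that, on a convex analytic class of bounded sequences, foresight is of no help in choosing the step sizes.

**Theorem 2** *Let $\mathcal E$ be a convex analytic class of bounded sequences in a separable Hilbert space, and let $r\ge0$. The following are equivalent:*

1. *Each $e\in\mathcal E$ satisfies KC($r$) with some step sizes obeying (3), which may depend on all of $e$.*
2. *No member of $\mathcal E$ is one-sided above height $r$.*
3. *$\mathcal E$ satisfies the causal KC($r$) condition.*

**Proof:** The implication $(3\Rightarrow1)$ is immediate, and $(1\Rightarrow2)$ follows from (7).

$(\mathbf{2\Rightarrow3})$: Run consecutive windows of orders $1,2,\dots$ under rule (a). During window $j$, set

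$$a_n=2^{-n}+w_n/j.$$

Let $e\in\mathcal E$, with $\|e_n\|\le B$. Every window ends, with total weight $\mu_j\in[1,2]$, so (3) holds.

Consider an interval $[n,p]$ of total step size at most $T$, with $n$ in window $j$. By Lemma 4, the complete windows in this interval contribute at most $(r+o(1))T$ to $\|\sum_{i=n}^pa_ie_i\|$. At most two incomplete windows contribute a further $4B/j$, and the terms $2^{-i}$ contribute at most $2^{1-n}B$. Letting $n\to\infty$ gives KC($r$). ∎

The rule in Theorem 2 sees the past noise, whereas an algorithm sees only the observations. Calibration closes this gap and gives our main result.

**Theorem 3** *Let $\mathcal E$ be a convex analytic class of bounded sequences in $\mathbb R^d$. The following are equivalent:*

1. *Some step size rule tolerates $\mathcal E$ on $\mathcal F_u$.*
2. *Some step size rule tolerates $\mathcal E$ on $\mathcal F_0$.*
3. *Some procedure tolerates $\mathcal E$ on $\mathcal F_0$, and no member of $\mathcal E$ is one-sided.*
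4. *$\mathcal E$ is not persistently ambiguous, and no member of $\mathcal E$ is one-sided.*

*In each run of a rule as in 1, with $f\in\mathcal F_u$ and $e\in\mathcal E^+$, the noise satisfies KC(0) with the steps produced.*

**Proof:** The implication $(1\Rightarrow2)$ is immediate, and $(3\Leftrightarrow4)$ follows from Theorem 1.

$(\mathbf{2\Rightarrow3})$: A step size rule is a procedure. For continuous $f$, (A2) forces $f(x^*)=0$. As in [18], the identity

$$\sum_{i=n}^pa_ie_i=x_{p+1}-x_n+\sum_{i=n}^pa_if(x_i) \tag{9}$$

then shows that convergence implies KC(0). This proves the last assertion of the theorem, and (7) excludes one-sided noise.

$(\mathbf{3\Rightarrow1})$: The location condition holds by Theorem 1. The class $\mathcal E^+$ is convex and analytic, and its members are bounded and not one-sided. Construct windows for $\mathcal E^+$, with $r=0$ and selection rule (b).

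The algorithm works in rounds. Round $j$ starts at time $t_j$, at the point $u_j=x_{t_j}$. It begins with a calibration, whose output is $c_j$. It then runs a window of order $j$ on the inputs

$$\hat e_n=c_j-y_n.$$

Put $w_n=0$ during the calibration, and throughout the round use

$$a_n=\frac{2^{-n}+w_n/j}{1+\|u_j\|}. \tag{10}$$

Each $a_n$ is determined before $y_n$ is observed.

Fix $f\in\mathcal F_u$ and $e\in\mathcal E^+$. There is a constant $C$ with $\|y_n\|\le C(1+\|x_n\|)$. If a calibration did not stop, the remaining steps would be summable. Then $x_n$ and $f(x_n)$ would converge, contrary to Lemma 1(i). Windows end on every input, so every round is finite.

Since $t_j\ge j$, the steps of round $j$ sum to at most $3/(j(1+\|u_j\|))$. Within that round we therefore have

$$1+\|x_n\|\le \exp(3C)(1+\|u_j\|),\qquad\|x_n-u_j\|=O(1/j), \tag{11}$$

and these bounds also hold at $n=t_{j+1}$. Thus $\|u_j\|=O(\log j)$ and $f(x_n)=o(n)$. By uniform continuity, the maximum of $\|f(x_n)-f(u_j)\|$ over round $j$ tends to zero. Lemma 1(ii) now gives

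$$c_j-f(u_j)\to0.$$

Extend $\hat e$ by setting $\hat e_n=e_n$ during calibrations. During windows, $\hat e_n-e_n=c_j-f(x_n)\to0$. Hence $\hat e\in\mathcal E^+$. Each window depends only on its own inputs, so we can apply Lemma 4 to the single sequence $\hat e$. It shows that the final sums $S_j=\sum w_n\hat e_n$ of the windows tend to zero.

Let $\mu_j$ be the total weight of window $j$. Summing (2) over round $j$, and using (10) and (11), gives

$$u_{j+1}=u_j-\frac{\mu_jc_j-S_j}{j(1+\|u_j\|)}+O(2^{-j}).$$

Put $\eta_j=\mu_j/(j(1+\|u_j\|))$. For $j\ge2$, this is at least a positive constant times $1/(j\log j)$. Consequently,

$$u_{j+1}=u_j-\eta_j\bigl(f(u_j)+o(1)\bigr),\qquad\sum_j\eta_j=\infty,$$

and $\eta_j(1+\|f(u_j)\|)=O(1/j)$. Lemma 5 gives $u_j\to x^*$, and (11) gives $x_n\to x^*$. Finally, the steps (10) are positive, tend to zero, and have sum at least $\sum_j\eta_j$. Thus (3) holds. ∎

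The proviso about one-sided noise is automatic if the competing procedure can also handle linear functions whose slope varies with time.

**Corollary 1** *Let $\mathcal E$ be as in Theorem 3, with $0\in\mathcal E$. Suppose that the estimates of some procedure converge in probability to $\theta$ whenever*

$$y_n=A_n(x_n-\theta)-e_n.$$

*Here $\theta\in\mathbb R^d$ and $e\in\mathcal E^+$ are arbitrary, and $\{A_n\}$ is any unknown bounded sequence of matrices with $\inf_n\min_{\|x\|=1}\langle A_nx,x\rangle>0$. Then $\mathcal E$ satisfies the causal KC(0) condition, and some step size rule tolerates $\mathcal E$ on $\mathcal F_u$.*

**Proof:** Taking $A_n=I$ shows that the procedure tolerates $\mathcal E$ on $\mathcal F_0$. Suppose that some member is one-sided. After changing finitely many terms, we obtain $e\in\mathcal E^+$ and a unit vector $v$ with $\inf_n\langle e_n,v\rangle>0$. Put

$$A_n=\langle e_n,v\rangle I+e_nv^{\mathsf T}-ve_n^{\mathsf T}.$$

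These matrices are admissible, and $A_nv=e_n$. Hence $A_n(x+v)-e_n=A_nx$ for every $x$. The zero $-v$ with noise $e$ produces the same observations as the zero $0$ without noise, which is a contradiction. Theorems 2 and 3 now apply. ∎

**Remarks**

In the following examples $d=1$.

* **Steps fixed in advance do not suffice.** Let $\mathcal E$ consist of the sequences $e_n=P(n)$, where $P$ is a real trigonometric polynomial with arbitrary frequencies and $P(0)=0$. This is a $\sigma$-compact linear space. For each $P$ and $\epsilon>0$, every sufficiently long interval contains an integer $i$ with $\sup_{k\in\mathbb Z}|P(k+i)-P(k)|\le\epsilon$. In particular, no member is one-sided.

  Given a record $z$, choose $k\in[n,2n]$ to minimize $\max_{n\le i\le2n}|z_{i+k}-z_i|$. The minimum tends to zero. Taking $i\in[n,2n]$ to be an almost period as above gives $|P(k)|\le|P(i+k)-P(i)|+2\epsilon$. Thus $z_k$ converges to the level of $z$, and Theorem 3 provides a step size rule.

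  In contrast, fix any deterministic steps and take $e_n=1-\cos n\omega$. The weighted means in (7) lie in $[0,2]$ and have average $1$ over $\omega\in[0,2\pi]$. They cannot tend to zero for every $\omega$, so by (9) these steps do not tolerate $\mathcal E$.

* **Convexity cannot be dropped from Theorems 2 and 3.** Take the $\{0,1\}$-valued sequences whose ones have upper density at most $1/3$. None is one-sided, and the sample median verifies the location condition. Independent Bernoulli$(1/4)$ noise lies in the class almost surely. For any steps chosen from the past and obeying (3), the martingale strong law makes the ratio in (7) converge to $1/4$.

* **Boundedness cannot be replaced by slow growth.** Let $1\le B_n\uparrow\infty$. Take the convex Borel class of sequences that satisfy $|e_n|\le B_n$ and vanish outside a set of density zero. Again no member is one-sided, and the median works.

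  Given a rule, call $n$ *forced* if $a_nB_n\ge1$ and $n$ is at least twice the previous forced time, if there is one. Set $e_n=B_n$ at forced times. At other times, set $e_n=B_n$ with probability $1/B_n$ and $e_n=0$ otherwise. This sequence lies in the class almost surely. If infinitely many times are forced, then $a_ne_n\not\to0$. Otherwise $a_nB_n<1$ eventually, and the conditional variance of $a_ne_n$ is at most $a_n$. Under (3), the martingale strong law then makes the ratio in (7) converge to $1$. In both cases KC(0) fails.

* **The two obstructions in Theorem 3 are independent.** The multiples of $e_n=2+(-1)^n$ include one-sided sequences, yet $(3z_{2n-1}-z_{2n})/2$ converges to the level of each record.

  For the other direction, enumerate time by pairs $(k,i)\in\mathbb N^2$, and take the bounded sequences with $\lim_k\limsup_i|e_{k,i}|=0$. This Borel linear space has no one-sided member. For $\alpha\in\{0,1\}^{\mathbb N}$, let $z_{k,i}$ be the indicator of $\alpha_1+\dots+\alpha_i\ge k$. These records form a Cantor set. The level is $1$ if $\alpha$ has infinitely many ones, and $0$ otherwise. Both kinds are dense, so the class is persistently ambiguous.

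* **Random noise is covered path by path.** The algorithms constructed in Theorems 1 and 3 are deterministic. They therefore converge almost surely under any noise process whose realized path lies in $\mathcal E^+$ almost surely, even if the noise depends on the iterates.

## 4 Conclusion

We have characterized the noise classes in $\mathbb R^d$ that some root-finding algorithm can overcome, when errors tending to zero are also allowed. Neither randomization nor a freer choice of observation points improves on a batched Robbins–Monro algorithm. For convex analytic classes of bounded noise without one-sided members, and functions in $\mathcal F_u$, the ordinary recursion is already enough. In this setting the Kushner–Clark condition loses no generality, provided that the steps may depend on the past.

The step size rules come from a category argument and may wait for very long periods. We do not know whether they can match the rate of convergence of a given procedure. We have also not proved analogues of Theorems 1 and 3 in infinite dimensions, or for the functions of positive height considered in [18].
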